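\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Is}{\mathcal{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\Bis}{\mathrm{B}}
\newcommand{\hP}{h_{\mathrm{P}}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Semidefinite Relaxation of the Traffic Bisimulation of\\ Linear Periodic Event-Triggered Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

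\begin{document}
\maketitle

\begin{abstract}
We determine what is lost when the traffic bisimulation of Gleizer and Mazo is computed by semidefinite relaxation. We consider unperturbed linear periodic event-triggered control (PETC) with nonsingular sample-to-sample matrices and a quadratic Lyapunov decrease that survives the relaxation. The relaxed model is the exact bisimulation of $n$ copies of the loop sharing one trigger, where $n$ is the state dimension. As a consequence, its bounds on average frequency and decay rate are met by a periodic time-triggered schedule, up to an arbitrarily small loss. At no depth can it certify that PETC beats such schedules, although the exact model can, by an arbitrarily large factor in the decay rate. We also give conditions under which the relaxed and exact bounds have the same limits. For distinct real closed-loop poles, short inter-event times and a triggering function that is negative at fresh samples, they hold for all but countably many checking periods. For every loop with distinct stable poles that are not all real, this conclusion fails for some such triggers.
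\end{abstract}

\section{Introduction}

Event-triggered control \cite{tabuada} transmits a measurement only when a condition on the state calls for it, and periodic event-triggered control (PETC, \cite{heemels}) tests that condition on a clock. The expectation is that reacting to the state gives a better trade-off between communication and performance than a schedule fixed in advance. To prove this for a given loop, one needs a model of the traffic it generates.

Finite-state traffic models were developed in \cite{kolarijani,fu,scalable}. In \cite{towards}, Gleizer and Mazo obtained an exact bisimulation for a mixed strategy, MPETC, which switches from PETC to periodic sampling once a Lyapunov function has shrunk by a factor $r$. From it they derived bounds on the average frequency and the decay rate of PETC, and they conjectured that the latter improves on linear matrix inequality (LMI) estimates. Fixed-depth variants were later used to compute sampling performance \cite{performance} and to study chaotic traffic \cite{chaos}. Each state of these models requires solving non-convex quadratic inequalities. The usual shortcut is semidefinite relaxation (SDR). It appeared very tight in the one-step models of \cite{scalable}, is suggested for the bisimulation at the end of \cite{towards}, and is offered at any depth in the tool ETCetera \cite{etcetera}. These works treat it as a sound approximation that may add spurious behaviors. An exact convex reformulation is known for symmetric consensus dynamics, where all constraints are simultaneously diagonal \cite{chen}.

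The present work asks whether the relaxed model is itself the bisimulation of some system, and whether its error disappears as $r\to0$. It is the bisimulation of $n$ copies of the loop with a common trigger (Theorem~\ref{thm:copies}). This identification is elementary, but it has a strong consequence. The copies can start from a basis of the state space, so their common sampling times work for every initial state. Hence the relaxed bounds are always met by a time-triggered schedule (Theorem~\ref{thm:barrier}). The same obstruction applies to a whole hierarchy of piecewise quadratic S-procedure LMIs (Corollary~\ref{cor:lmi}). It does not apply to the exact model: in a planar family, the ratio between the exact decay bound and the best time-triggered rate is unbounded (Theorem~\ref{thm:gap}).

In the other direction, SDR loses nothing as $r\to0$ if the sample-to-sample matrices satisfy a dominance condition and trajectories rarely hit the triggering boundary (Theorem~\ref{thm:exact}). An eigenvector test guarantees the second property for all but countably many checking periods. If the data are algebraic and the plant matrix is nonsingular and diagonalizable, no rational period is an exception. For short inter-event times and distinct stable closed-loop poles, the dividing line is whether all poles are real (Theorem~\ref{thm:poles}).

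The closest result to our obstruction concerns switched systems. Fiacchini, Girard and Jungers \cite{fiacchini} proved that a certain LMI condition for the existence of a stabilizing switching law is equivalent to periodic stabilizability. Here the law is a given trigger, the depth of the analysis is arbitrary, and frequency and decay rate are matched simultaneously. Three related ideas are also known. Gram-matrix relaxations become exact in large dimension, as in \cite{taylor}. Triggering on a covariance produces an offline schedule \cite{trimpe}. Area-preserving matrices may be stabilizable by state-dependent switching but not in open loop \cite{stanford}, and Theorem~\ref{thm:gap} adapts this mechanism to a sample-and-hold loop.

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|M\|$ for the induced norm, and $s_1(M)\ge s_2(M)\ge\cdots$ for singular values. For real symmetric matrices, $\ip{G}{X}\coloneqq\tr(GX)$, and $X\succeq0$ ($X\succ0$) denotes positive semidefiniteness (definiteness). Transposition involves no conjugation, even for complex vectors. The length of a word $\sigma$ is $|\sigma|$, its prefix of length $i$ is $\sigma_i$, and the empty word is $\varepsilon$. A system \emph{has decay rate} $b$ if, for some $C$, all solutions satisfy $|\xi(t)|\le C\e^{-bt}|\xi(0)|$.

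\section{Preliminaries}

\subsection{Periodic event-triggered control}

Given sampling times $0=t_0<t_1<\cdots$, the state $\xi(t)\in\R^n$ obeys
\begin{equation}\label{eq:plant}
\dot\xi(t)=A\xi(t)+BK\hat\xi(t),\qquad \hat\xi(t)=\xi(t_i)\ \text{ for } t\in[t_i,t_{i+1}).
\end{equation}
Let $F\coloneqq A+BK$. Between samples, $\xi(t_i+\tau)=\Phi(\tau)\xi(t_i)$, where
\[
\Phi(\tau)\coloneqq I+\int_0^\tau\e^{As}\,\mathrm{d}s\,F .
\]
A PETC design consists of a checking period $h$, a cap $\bar k$ and a symmetric triggering matrix $Q\in\R^{2n\times2n}$. With $\Ks\coloneqq\{1,\dots,\bar k\}$, it sets $t_{i+1}=t_i+h\kappa(\xi(t_i))$, where
\begin{equation}\label{eq:trigger}
\begin{gathered}
\kappa(x)\coloneqq\min\{k\in\Ks: x\tran N(k)x>0\text{ or }k=\bar k\},\\
M(k)\coloneqq\Phi(hk),\qquad
N(k)\coloneqq\begin{bmatrix}M(k)\\I\end{bmatrix}\tran Q\begin{bmatrix}M(k)\\I\end{bmatrix}.
\end{gathered}
\end{equation}
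The matrix $N(0)$ gives the triggering function at a fresh sample. For the relative-error trigger $|\xi-\hat\xi|>\rho|\xi|$ it is $-\rho^2I$.

For $\sigma=k_1\dots k_m\in\Ks^m$, put $M_\sigma\coloneqq M(k_m)\cdots M(k_1)$ and $T(\sigma)\coloneqq h\sum_ik_i$. A \emph{schedule} is an unbounded sequence of sampling times that does not depend on the state. The \emph{periodic schedule} $\sigma$ repeats the inter-sample times $hk_1,\dots,hk_m$ forever, and its frequency is $|\sigma|/T(\sigma)$. Its samples need not be equidistant.

\subsection{The MPETC traffic model}

Fix $P\succ0$ and $r\in(0,1)$, and write $V(x)\coloneqq x\tran Px$ and $V(X)\coloneqq\ip PX$. MPETC starts from $V(\xi(0))\le1$, follows \eqref{eq:trigger} while $V(\xi(t_i))>r$, and afterwards samples with a fixed period $\hP$.

Given $X\succeq0$ and $\sigma=k_1\dots k_m$, let $X_i\coloneqq M_{\sigma_i}XM_{\sigma_i}\tran$. Consider the triggering constraints, for $1\le i\le m$,
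\begin{equation}\label{eq:gen}
\ip{N(j)}{X_{i-1}}\le0\ \ (1\le j<k_i),\qquad
\ip{N(k_i)}{X_{i-1}}>0\ \text{ if }k_i<\bar k,
\end{equation}
and the stopping constraints
\begin{equation}\label{eq:stop}
V(X)\le1,\qquad V(X_i)>r\ \ (0\le i<m),\qquad V(X_m)\le r .
\end{equation}
The model of \cite{towards} has as states the words for which \eqref{eq:gen}--\eqref{eq:stop} has a solution $X=xx\tran$. Its transitions are $k\sigma\to\sigma$ and $\varepsilon\to\varepsilon$, and the outputs of $k\sigma$ and $\varepsilon$ are $hk$ and $\hP$. Suppose that $V$ contracts by a fixed factor from each event to the next and does not increase under the period $\hP$. Then this finite model is bisimilar to MPETC, viewed as a transition system whose output is the next inter-sample time \cite[Theorem~1]{towards}.

\section{Problem formulation}

Constraints \eqref{eq:gen}--\eqref{eq:stop} are linear in $X$, and SDR drops the restriction on its rank. In \cite{scalable} the strict inequalities are also made non-strict. We treat both versions.

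\begin{defn}[Relaxed models]
A matrix $X\succeq0$ \emph{generates} $\sigma$ if \eqref{eq:gen} holds, and \emph{weakly generates} $\sigma$ if \eqref{eq:gen} holds with $\ge$ in place of $>$. For $1\le p\le n$, let $\Xs^\Bis_p(r)$ be the set of words for which \eqref{eq:gen}--\eqref{eq:stop} has a solution $X\succeq0$ of rank at most $p$. Define $\Xs^\Bis_\w(r)$ likewise, with no rank restriction and all inequalities non-strict. The sets $\Xs'_p(r)$ and $\Xs'_\w(r)$ are obtained by also requiring $V(X)=1$.
\end{defn}

Thus $p=1$ is the exact model, $p=n$ is its SDR, and $p=\w$ is the non-strict SDR. Each $X\succeq0$ generates exactly one word of every length, so generated and weakly generated words can be continued indefinitely. The following assumptions stand throughout, and we verify them in all constructions.

\begin{assum}\label{as:a}
There is $a\in(0,1)$ such that $V(M(k)XM(k)\tran)\le aV(X)$ whenever $X\succeq0$ weakly generates the letter $k$.
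\end{assum}
\begin{assum}\label{as:p}
The period $\hP>0$ satisfies $\Phi(\hP)\tran P\Phi(\hP)\preceq P$.
\end{assum}
\begin{assum}\label{as:inv}
The matrices $M(k)$, $k\in\Ks$, are nonsingular.
\end{assum}

\begin{rem}
Assumption~\ref{as:a} holds whenever $a$ is obtained through the S-procedure, as in \cite[Remark~1]{towards}: take the inner product of each LMI with $X$. It makes all the models finite. Assumption~\ref{as:inv} excludes only a discrete set of periods, since $\det\Phi$ is analytic and $\det\Phi(0)=1$.
\end{rem}

For $p\in\{1,\dots,n,\w\}$, the bounds of \cite[Propositions~4 and~5]{towards} become
\[
f_p(r)\coloneqq\max_{\sigma\in\Xs'_p(r)}\frac{|\sigma|}{T(\sigma)},\qquad
b_p(r)\coloneqq\frac{\log(1/r)}{2T_p(r)},\qquad
T_p(r)\coloneqq\max_{\sigma\in\Xs'_p(r)}T(\sigma).
\]
By inclusion, $f_1\le\dots\le f_n\le f_\w$ and $b_1\ge\dots\ge b_n\ge b_\w$.

\begin{prob}
Find a system whose exact traffic model is the relaxed one. Determine what the relaxed bounds can certify, and when they approach the exact bounds as $r\to0$.
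\end{prob}

\section{Main results}

The \emph{$p$-fold loop} consists of $p$ copies $\xi^1,\dots,\xi^p$ of \eqref{eq:plant} sampled at the same instants. Its triggering function and its Lyapunov function are the sums of those of the copies. It is again a linear PETC system.

\begin{thm}\label{thm:copies}
The model with state set $\Xs^\Bis_{\min(p,n)}(r)$ is bisimilar to the MPETC traffic of the $p$-fold loop. In particular, the SDR model is an exact bisimulation for every $p\ge n$.
\end{thm}
\begin{proof}
Map a state $(x^1,\dots,x^p)$ to $X=\sum_lx^l(x^l)\tran$. The image consists of all $X\succeq0$ of rank at most $\min(p,n)$. The Lyapunov function of the $p$-fold loop is $V(X)$, its triggering function at the $j$th check is $\ip{N(j)}X$, and an inter-sample time $\tau$ takes $X$ to $\Phi(\tau)X\Phi(\tau)\tran$. Its exact model therefore has state set $\Xs^\Bis_{\min(p,n)}(r)$. By Assumptions~\ref{as:a} and~\ref{as:p}, \cite[Theorem~1]{towards} applies to it.
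\end{proof}

Next we identify the limits of the bounds. Call $(X,\sigma)$ a \emph{$p$-run} if $X\ne0$ has rank at most $p$ and generates $\sigma$, and a \emph{$\w$-run} if $X\neq0$ weakly generates $\sigma$. Define
\begin{align*}
\bar f_p&\coloneqq\inf\{f:\ |\sigma|-fT(\sigma)\text{ is bounded above over all $p$-runs}\},\\
\bar b_p&\coloneqq\sup\{b:\ \e^{2bT(\sigma)}V(X_{|\sigma|})/V(X)\text{ is bounded over all $p$-runs}\}.
\end{align*}
So $\bar f_1$ is the worst-case average frequency of the PETC loop over long windows, and $\bar b_1$ is the supremum of its decay rates.

\begin{lem}\label{lem:limit}
For $p\in\{1,\dots,n,\w\}$, every $p$-run satisfies
\begin{equation}\label{eq:blocks}
|\sigma|\le f_p(r)T(\sigma)+\lceil\log_ar\rceil,\qquad
V(X_{|\sigma|})\le r^{-1}\e^{-2b_p(r)T(\sigma)}V(X).
\end{equation}
Hence $f_p(r)\ge\bar f_p$ and $b_p(r)\le\bar b_p$. Moreover, $f_p(r)\to\bar f_p$ and $b_p(r)\to\bar b_p$ as $r\to0$.
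\end{lem}
\begin{proof}
Continue the run indefinitely. Cut it into \emph{blocks}, each ending as soon as $V$ is at most $r$ times its value at the start of the block. By homogeneity each block lies in $\Xs'_p(r)$, and it has at most $\lceil\log_ar\rceil$ letters. Suppose $\sigma$ contains exactly $j$ complete blocks. Summing over them gives the first inequality. The second follows from $V(X_{|\sigma|})\le r^jV(X)$ and $T(\sigma)\le(j+1)T_p(r)$.

Now fix $f>\bar f_p$ and $0<b<\bar b_p$, and let $C$ bound both expressions in the definitions. For $\sigma\in\Xs'_p(r)$ we have $r\le V(X_{|\sigma|-1})\le C\e^{-2b(T(\sigma)-h\bar k)}$. Thus $T_p(r)\le h\bar k+\log(C/r)/(2b)$, and $\liminf b_p(r)\ge b$. By Assumption~\ref{as:inv}, $r\ge V(X_{|\sigma|})\ge c^{|\sigma|}$ for a constant $c\in(0,1)$, so $T(\sigma)\to\infty$ uniformly as $r\to0$. Since $|\sigma|/T(\sigma)\le f+C/T(\sigma)$, we get $\limsup f_p(r)\le f$.
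\end{proof}

The relaxation admits initial conditions of full rank, and one of these suffices for the obstruction.

\begin{thm}\label{thm:barrier}
Let $\omega$ be the infinite word generated by $X=P^{-1}$, and let $r\in(0,1)$.
\begin{enumerate}
\item[i)] Under the schedule $t_m=T(\omega_m)$, system \eqref{eq:plant} has decay rate $b_n(r)$, and $m\le f_n(r)t_m+\lceil\log_ar\rceil$ for all $m$.
\item[ii)] For every integer $j$ with $nr^j<1$, some prefix of $\omega$ is a periodic schedule with frequency at most $f_n(r)$ and decay rate
\[
\Bigl(1-\frac{\log n}{j\log(1/r)}\Bigr)b_n(r).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Every $x\in\R^n$ satisfies $xx\tran\preceq V(x)P^{-1}$, by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:dominate}
V(M_{\omega_m}x)\le V(X_m)\,V(x)\qquad\text{for all }x\text{ and }m .
\end{equation}
Part (i) follows from \eqref{eq:blocks}, \eqref{eq:dominate} and the boundedness of $\Phi$ on $[0,h\bar k]$.

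For (ii), let $\sigma$ consist of the first $j$ blocks of $\omega$. Then $|\sigma|\le f_n(r)T(\sigma)$ and $T(\sigma)\le jT_n(r)$. Since $V(P^{-1})=n$, \eqref{eq:dominate} gives $V(M_\sigma x)\le nr^jV(x)$ for all $x$. Repeating $\sigma$ thus gives the decay rate $-\log(nr^j)/(2jT_n(r))$, which is the stated number.
\end{proof}

\subsection{Derived results for LMI certificates}

Write the conditions for $X$ to weakly generate $\sigma$ as $\ip{G_{\sigma,j}}X\ge0$, $j=1,2,\dots$. Consider a Lyapunov function that is quadratic on each region where the next $l-1$ inter-event times are fixed. Verifying its decrease by the S-procedure means finding matrices $P_{k_1\dots k_{l-1}}\succ0$ and multipliers $\lambda_{\sigma,j}\ge0$ such that, for all $\sigma=k_1\dots k_l\in\Ks^l$,
\begin{equation}\label{eq:lmi}
P_{k_1\dots k_{l-1}}-\e^{2bhk_1}M(k_1)\tran P_{k_2\dots k_l}M(k_1)\succeq\sum_j\lambda_{\sigma,j}G_{\sigma,j}.
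\end{equation}

\begin{prop}\label{prop:lmi}
The supremum of the rates $b$ for which \eqref{eq:lmi} is feasible for some $l$ is $\bar b_\w$.
\end{prop}
\begin{proof}
If \eqref{eq:lmi} holds, then $\e^{2bT(\omega_i)}\ip{P_{k_{i+1}\dots k_{i+l-1}}}{X_i}$ is nonincreasing in $i$ along every weakly generated $\omega=k_1k_2\dots$. Hence $b\le\bar b_\w$.

Conversely, let $b<\bar b_\w$. For large $l$, every $\w$-run of length $l$ satisfies $\e^{2bT(\sigma)}V(X_l)<V(X)$. For $\pi\in\Ks^{l-1}$ put
\[
P_\pi\coloneqq\sum_{i=0}^{l-1}\e^{2bT(\pi_i)}M_{\pi_i}\tran PM_{\pi_i}.
\]
The left side of \eqref{eq:lmi} telescopes to $G\coloneqq P-\e^{2bT(\sigma)}M_\sigma\tran PM_\sigma$. No $X\succeq0$ of unit trace satisfies $\ip{-G}X\ge0$ together with all $\ip{G_{\sigma,j}}X\ge0$. By the minimax theorem, there are $\lambda_0,\lambda_j\ge0$ with $-\lambda_0G+\sum_j\lambda_jG_{\sigma,j}\prec0$. As the inequality is strict, we may take $\lambda_0>0$ and divide by it.
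\end{proof}

\begin{cor}\label{cor:lmi}
Let \eqref{eq:lmi} be feasible with rate $b>0$. Take a finite graph, labeled by $\Ks$, in which the word of every $n$-run labels a path, and let $f$ be the largest frequency of its cycles. Then for all $f'>f$ and $b'<b$, some periodic schedule has frequency at most $f'$ and decay rate $b'$.
\end{cor}
\begin{proof}
Every path decomposes into cycles and a path of bounded length, so $\bar f_n\le f$. Proposition~\ref{prop:lmi} gives $\bar b_n\ge\bar b_\w\ge b$. By Lemma~\ref{lem:limit}, $f_n(r)<f'$ and $b_n(r)>b'$ for small $r$. Apply Theorem~\ref{thm:barrier}(ii) with $j$ large.
\end{proof}

\begin{rem}
The SDR models of \cite{scalable,etcetera} are such graphs, at every depth. The piecewise quadratic LMIs of \cite[Theorem~III.4]{heemels} are written per check and have no cap. Taking Kronecker products with $I_n$ shows that they certify the $n$-fold loop as well. When the cap is redundant for that loop, for instance when $N(\bar k)\succ0$, their rate is thus at most $\bar b_n$, and Corollary~\ref{cor:lmi} covers it too. Since $b_1(r)\to\bar b_1\ge\bar b_n$, the exact bound is in the limit at least as good as all these LMI estimates. This is a limiting form of the conjecture in \cite{towards}.
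\end{rem}

The advantage of the exact model can be arbitrarily large.

\begin{thm}\label{thm:gap}
For every $\eta\in(0,0.003]$ there is a planar PETC loop, with $F$ Hurwitz, $\bar k=8$ and Assumptions~\ref{as:a}--\ref{as:inv} satisfied, such that $b_1(0.9)>0.009$, while no schedule with arbitrary real sampling times has a decay rate above $2\eta$. Consequently $b_\w(r)\le b_2(r)\le2\eta$ for all $r$, and \eqref{eq:lmi} is infeasible for all $b>2\eta$ and all $l$.
\end{thm}
\begin{proof}
Let $B=P=I$, $K=F-A$, $\hP=\eta/10$, $h=(2\pi+\hP)/8$ and
\[
A=\begin{bmatrix}0&-2\\ \frac12&0\end{bmatrix},\qquad
F=\begin{bmatrix}-\eta&-\frac54\\ \frac54&-\eta\end{bmatrix},\qquad
Q=\begin{bmatrix}-I&0\\0&0.9I\end{bmatrix}.
\]
The trigger fires once $|\xi|^2<0.9|\hat\xi|^2$. Since $A^2=-I$,
\begin{align*}
\Phi(\tau)&=I+\bigl(\sin\tau\,I+(1-\cos\tau)A\bigr)F,\\
\det\Phi(\tau)&=1-2\eta\sin\tau+2\eta^2(1-\cos\tau)\ge1-2\eta\min(\tau,1)\ge\e^{-4\eta\tau}.
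\end{align*}

\textbf{Step 1: schedules.} Under any schedule, the transition matrix over $[0,t]$ has determinant at least $\e^{-4\eta t}$, hence norm at least $\e^{-2\eta t}$.

\textbf{Step 2: the assumptions.} Assumption~\ref{as:inv} follows from the determinant. We have $\|\e^{A\tau}\|\le3$ and $\|F\|\le1.3$, so $\|\Phi''\|\le7.8$. Also $\|I+\hP F\|^2=1-2\eta\hP+\|F\|^2\hP^2$. Taylor's formula gives
\[
\|\Phi(\hP)\|\le1-\eta\hP+0.85\hP^2+3.9\hP^2<1 ,
\]
which is Assumption~\ref{as:p}. Since $M(8)=\Phi(\hP)$, it also gives Assumption~\ref{as:a} for $k=8$. For $k<8$, the triggering constraint itself gives the factor $0.9$.

\textbf{Step 3: every $x\ne0$ triggers before the cap.} Let $M_0(k)$ be the matrices for $\eta=0$. With $\tau=k\pi/4$,
\[
M_0(k)=\begin{bmatrix}1-\frac52(1-\cos\tau)&-\frac54\sin\tau\\[2pt] \frac54\sin\tau&1-\frac58(1-\cos\tau)\end{bmatrix}.
\]
For $x=(1,-y)\tran$ let $R_k(y)\coloneqq|M_0(k)x|^2/|x|^2$. Direct evaluation gives
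\[
R_1(0)<0.853,\quad R_1(1)<0.67,\quad R_2(1)<0.42,\quad R_2(\tfrac92)<0.81,\quad R_4(\tfrac92)=\tfrac{13}{16}.
\]
For $k=1,2$, the second column of $M_0(k)$ has norm above $1$, so $|M_0(k)x|^2-0.86|x|^2$ is convex in $y$. The function $R_4$ decreases on $[0,\infty]$, because $M_0(4)=\diag(-4,-\frac14)$. Thus $\min(R_1,R_2,R_4)\le0.86$ on $[0,\infty]$. Conjugation by $\diag(1,-1)$ exchanges $M_0(k)$ and $M_0(8-k)$, so $k=7,6,4$ cover $y\le0$.

For $k\le8$, the change in $F$ moves $M_0(k)$ by at most $5\eta$, and the change in $h$ moves it by at most $4\hP$. Hence $\|M(k)-M_0(k)\|\le5.4\eta<\sqrt{0.9}-\sqrt{0.86}$. So every $x\ne0$ satisfies the triggering inequality at some $k\le7$. It follows that $T_1(0.9)\le7h<5.5$ and $b_1(0.9)>\log(10/9)/11>0.009$.

The last claims follow from Step~1, Theorem~\ref{thm:barrier}(i), Lemma~\ref{lem:limit} and Proposition~\ref{prop:lmi}.
\end{proof}

\subsection{Asymptotic exactness}

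We call the relaxation \emph{asymptotically exact} if $\bar f_\w=\bar f_1$ and $\bar b_\w=\bar b_1$. All intermediate limits then coincide. Two things can prevent this: matrices of rank above one, and states that lie exactly on a triggering boundary. We begin with the latter.

A word $\sigma=k_1\dots k_m$ involves $L=\sum_ik_i$ checks. To the check $t=k_1+\dots+k_{i-1}+j$, with $1\le j\le k_i$, we associate the quadratic form
\[
q_{\sigma,t}(x;h)\coloneqq x\tran M_{\sigma_{i-1}}\tran N(j)M_{\sigma_{i-1}}x .
\]
A \emph{tie} is a check at which this form vanishes. We say that \emph{ties are sparse} if the number of ties is $o(L)$, uniformly over $x\in\R^n\setminus\{0\}$ and over all words on $\Ks$ with $L$ checks. The next lemma does not use Assumptions~\ref{as:a}--\ref{as:inv}.

\begin{lem}\label{lem:ties}
Fix $A,B,K,Q$ such that
\begin{equation}\label{eq:test}
v\tran N(0)v\ne0\quad\text{for every eigenvector }v\in\C^n\text{ of }F .
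\end{equation}
There is a countable set $\Hs\subset(0,\infty)$ such that ties are sparse for all $h\notin\Hs$ and all $\bar k$. If $A,B,K,Q$ have algebraic entries and $A$ is nonsingular and diagonalizable over $\C$, then $\Hs$ contains no algebraic number.
\end{lem}
\begin{proof}
For a word $\sigma$ and a nonempty set $\Is$ of its checks, say that $(\sigma,\Is)$ is \emph{excluded at $h$} if the forms $q_{\sigma,t}(\cdot\,;h)$, $t\in\Is$, have no common zero in $\C^n\setminus\{0\}$.

\textbf{Step 1: exclusion transfers between periods.} By the projective Nullstellensatz, $(\sigma,\Is)$ is excluded at $h$ if and only if, for some $d\ge2$, the linear map $(g_t)\mapsto\sum_{t\in\Is}g_tq_{\sigma,t}$ takes tuples of forms of degree $d-2$ onto the forms of degree $d$. Suppose this holds at some period. Pick a maximal minor $\Delta(h)$ of this map, in monomial bases, that is nonzero there. Then $\Delta$ is a nonzero entire function, and $(\sigma,\Is)$ is excluded whenever $\Delta(h)\ne0$. Let $\Hs$ collect the positive zeros of these functions, one function for each pair that is excluded at some period. This set is countable.

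Under the additional hypotheses, the entries of $\Phi(\tau)=I+A^{-1}(\e^{A\tau}-I)F$ are finite sums $\sum_jc_j\e^{\mu_j\tau}$ with algebraic $c_j$ and distinct algebraic $\mu_j$. Each $\Delta$ then has the same form, with some $c_j\neq0$. The Lindemann--Weierstrass theorem \cite[Theorem~1.4]{baker} states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence $\Delta(h)\ne0$ for algebraic $h>0$.

\textbf{Step 2: the continuous-time loop.} For $x\in\C^n\setminus\{0\}$, let
\[
\varphi_x(\theta)\coloneqq(\e^{F\theta}x)\tran N(0)\,\e^{F\theta}x .
\]
Write $\e^{F\theta}x=\sum_\lambda\e^{\lambda\theta}z_\lambda(\theta)$ with nonzero vector polynomials $z_\lambda$. Take the $\lambda$ in this sum for which $(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$ is lexicographically largest. The coefficient of $\e^{2\lambda\theta}$ in $\varphi_x$ is then $z_\lambda\tran N(0)z_\lambda$. The leading coefficient of $z_\lambda$ is an eigenvector of $F$, so this polynomial is nonzero by \eqref{eq:test}. Thus $\varphi_x\not\equiv0$, and $\varphi_x$ has finitely many zeros in $[0,1]$.

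\textbf{Step 3: exclusion at the period $1/L$.} Fix $\bar k$ and $\alpha>0$. We claim that, for large $L$, every pair with $L$ checks and $|\Is|\ge\alpha L$ is excluded at $h=1/L$. At this period $M(k)=\e^{Fk/L}+O(L^{-2})$ and $N(k)=N(0)+O(L^{-1})$ for $k\in\Ks$. Multiplying at most $L$ factors gives
\[
q_{\sigma,t}(x;1/L)=\varphi_x(t/L)+O(1/L),
\]
uniformly in $\sigma$, $t$ and unit vectors $x\in\C^n$. If the claim fails, there are pairs with $L\to\infty$ having common unit zeros that converge to some $x$. Then $\max_{t\in\Is}|\varphi_x(t/L)|\to0$. So the points $t/L$, $t\in\Is$, eventually lie in any given neighborhood of the finite zero set of $\varphi_x$ in $[0,1]$. This forces $|\Is|/L\to0$, a contradiction.

By Step~1, these pairs are excluded at every $h\notin\Hs$. At such $h$, every word with a large number $L$ of checks therefore has fewer than $\alpha L$ ties, for every $x\ne0$.
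\end{proof}

To control the rank we use a dominance condition of the type studied in \cite{forni,berger}.

\begin{thm}\label{thm:exact}
Suppose that ties are sparse. Suppose also that, for each $i=1,\dots,n-1$, there are a nonsingular symmetric $H_i$ with exactly $i$ positive eigenvalues and numbers $\gamma_{ik}>0$ such that
\begin{equation}\label{eq:dom}
M(k)\tran H_iM(k)\succ\gamma_{ik}H_i\qquad\text{for all }k\in\Ks .
\end{equation}
Then the relaxation is asymptotically exact.
\end{thm}
\begin{proof}
Let $\Omega$ be the set of pairs $(X,\omega)$ such that $X\succeq0$, $V(X)=1$, and $X$ weakly generates the infinite word $\omega=k_1k_2\dots$. It is compact in the product topology. By Assumption~\ref{as:inv}, $S(X,\omega)\coloneqq(X_1/V(X_1),k_2k_3\dots)$ is a continuous map of $\Omega$ into itself. Let $\mu$ be an ergodic $S$-invariant probability measure.

\textbf{Step 1: singular values separate.} Fix $i$. A change of basis alters singular values by bounded factors, so take $H_i=\diag(I_i,-I_{n-i})$. By strictness, \eqref{eq:dom} also holds with $\vartheta\gamma_{ik}$ in place of $\gamma_{ik}$, for some $\vartheta>1$. For $\sigma=k_1\dots k_m$ and $\gamma=\prod_j\gamma_{ik_j}$, iteration gives
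\[
M_\sigma\tran H_iM_\sigma\succeq\vartheta^m\gamma H_i\qquad\text{and}\qquad M_\sigma\tran H_iM_\sigma\succeq\gamma H_i .
\]
If $v$ is supported on the first $i$ coordinates, the first inequality gives $|M_\sigma v|^2\ge\vartheta^m\gamma|v|^2$. If $M_\sigma v$ is supported on the last $n-i$ coordinates, the second gives $|M_\sigma v|^2\le\gamma|v|^2$. By the Courant--Fischer theorem, $s_i(M_\sigma)^2\ge\vartheta^ms_{i+1}(M_\sigma)^2$.

\textbf{Step 2: $\mu$-almost every $X$ has rank one.} By the multiplicative ergodic theorem \cite{ruelle}, the limits $\chi_i=\lim_m\frac1m\log s_i(M_{\omega_m})$ exist almost everywhere. They are finite by Assumption~\ref{as:inv} and distinct by Step~1. The same theorem then gives subspaces $\R^n=E_1\supset\dots\supset E_{n+1}=\{0\}$, each of codimension one in the previous one, such that $\frac1m\log|M_{\omega_m}v|\to\chi_i$ for $v\in E_i\setminus E_{i+1}$. In particular, every plane contains nonzero vectors with different exponents.

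By Poincar\'e recurrence, almost every point also satisfies $X_m/V(X_m)\to X$ along a subsequence. Write $X=YY\tran$ with $Y$ of full column rank. The nonzero eigenvalues of $X_m$ are the squared singular values of $M_{\omega_m}Y$, so the condition number of $M_{\omega_m}Y$ is bounded along that subsequence. All nonzero vectors in the range of $Y$ therefore have the same exponent, and this range must be a line.

\textbf{Step 3: $\mu$-almost every orbit has no tie.} Let $Z\subset\Omega$ be the set where $\ip{N(j)}X=0$ for some $1\le j\le k_1$. If $\mu(Z)>0$, Birkhoff's theorem and Step~2 give a vector $x\ne0$ and a word $\omega$ with at least $\mu(Z)m/2$ ties in $\omega_m$ for all large $m$. Since $\omega_m$ has at most $\bar km$ checks, this contradicts sparsity. So $\mu(Z)=0$, and almost every orbit avoids $Z$. For almost every point, therefore, all pairs $(X,\omega_m)$ are $1$-runs.

\textbf{Step 4: conclusion.} Fix $f>\bar f_1$ and $b<\bar b_1$. Let $g$ be either of the continuous functions $1-fhk_1$ and $\log V(X_1)+2bhk_1$ on $\Omega$. The sums $g_m\coloneqq\sum_{i<m}g\circ S^i$ equal $m-fT(\omega_m)$ and $\log V(X_m)+2bT(\omega_m)$, respectively. They are bounded above on $1$-runs, so $\int g\,\mathrm d\mu\le0$ by Step~3 and Birkhoff's theorem.

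For a continuous map of a compact metric space, $\lim_m\frac1m\max g_m$ is the maximum of $\int g\,\mathrm d\mu$ over ergodic measures \cite[Section~2]{jenkinson}. Hence $\max_\Omega g_m\le o(m)$. Every $\w$-run extends, after scaling, to a point of $\Omega$, and $T(\omega_m)\ge hm$. It follows that $\bar f_\w\le f$ and $\bar b_\w\ge b$. Letting $f\downarrow\bar f_1$ and $b\uparrow\bar b_1$ completes the proof, since $\bar f_\w\ge\bar f_1$ and $\bar b_\w\le\bar b_1$ always hold.
\end{proof}

For short inter-event times, we obtain a dichotomy in terms of the closed-loop poles.

\begin{thm}\label{thm:poles}
Let $F$ be Hurwitz with $n$ distinct eigenvalues, and let $P\succ0$ satisfy $F\tran P+PF\prec0$.
\begin{enumerate}
\item[i)] If all eigenvalues are real, there is $\tau_0>0$, depending only on $A,F,P$, with the following property. For every $Q$ with $N(0)\prec0$, every $\bar k$, and every $h\le\tau_0/\bar k$ outside the countable set $\Hs$ of Lemma~\ref{lem:ties}, the relaxation is asymptotically exact.
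\item[ii)] If some eigenvalue is not real, fix $\bar k\ge2$. There is $c>0$ such that, for every sufficiently small $h_0$, some $Q$ with $N(0)\prec0$ gives
\[
f_n(r)=\frac1h\ \text{ for all }r,\qquad\bar f_1\le\frac{1-c}h,
\]
for every $h\in[h_0,1.1h_0]$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $\Phi(\tau)=I+\tau F+O(\tau^2)$, for small $\tau>0$ the matrix $\Phi(\tau)$ is nonsingular and $\Phi(\tau)\tran P\Phi(\tau)\prec P$. So Assumptions~\ref{as:a}--\ref{as:inv} hold for small $h\bar k$, with $\hP=h$ and any $Q$.

(i) Choose coordinates in which $F=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n$. For $H_i=\diag(I_i,-I_{n-i})$ and $c_i\in(\lambda_{i+1},\lambda_i)$,
\[
\Phi(\tau)\tran H_i\Phi(\tau)-\e^{2c_i\tau}H_i=2\tau\diag(|\lambda_1-c_i|,\dots,|\lambda_n-c_i|)+O(\tau^2).
\]
This gives \eqref{eq:dom} for small $h\bar k$. Every eigenvector of $F$ is a multiple of a real vector, so $N(0)\prec0$ implies \eqref{eq:test}. Apply Lemma~\ref{lem:ties} and Theorem~\ref{thm:exact}.

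(ii) Choose coordinates in which $F$ is block diagonal with first block $\left[\begin{smallmatrix}\alpha&-\beta\\ \beta&\alpha\end{smallmatrix}\right]$, $\beta>0$. Use the trigger
\[
|F^{-1}(\xi-\hat\xi)|^2>h_0^2\,\xi\tran W\xi,\qquad W\coloneqq\diag(\tfrac12,\tfrac54,\dots,\tfrac54).
\]
Then $N(0)=-h_0^2W\prec0$. With $u\coloneqq(h/h_0)^2\in[1,1.21]$,
\[
N(k)=h_0^2\bigl(k^2uI-W+O(h_0)\bigr).
\]
In particular $N(2)\succ0$, so only the letters $1$ and $2$ occur.

The eigenvalue $\alpha+\mathrm i\beta$ of $F$ is simple and $(M(1)-I)/h\to F$. Hence $M(1)$ has an eigenvector $v$ that tends to $(1,-\mathrm i,0,\dots,0)\tran$ as $h_0\to0$. The matrix $X=\operatorname{Re}(v\bar v\tran)\succeq0$ tends to $\diag(1,1,0,\dots,0)$, and $M(1)XM(1)\tran$ is a positive multiple of $X$. Moreover $\ip{N(1)}X=h_0^2(2u-\frac74+o(1))>0$. So $X$ generates $111\dots$, and $f_n(r)=1/h$ for all $r$.

Now start a single loop from $x\ne0$ and put $y(\theta)\coloneqq\e^{F\theta}x$. The first coordinate of $y$ vanishes at some $\theta_0\in[0,\pi/\beta]$, and there $y\tran(uI-W)y\le-0.04|y|^2$. For some $\delta>0$ depending only on $F$, we thus have $y\tran(uI-W)y\le-0.02|y|^2$ on $[\theta_0,\theta_0+\delta]$. Up to time $\Theta\coloneqq\pi/\beta+\delta$, the sampled states are $y(t_i)+O(h_0)|x|$, and $|y(t_i)|$ is at least a constant times $|x|$. For small $h_0$, every sample taken in $[\theta_0,\theta_0+\delta]$ therefore generates the letter $2$. There are at least $\delta/(2h)-1$ such samples.

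The word $\sigma$ generated up to the first sample after $\Theta$ has $T(\sigma)\le\Theta+2h$. With $c\coloneqq\delta/(4\Theta)$ and $h_0$ small,
\[
|\sigma|\le\frac{T(\sigma)}h-\frac\delta{2h}+1\le(1-c)\frac{T(\sigma)}h .
\]
Every $1$-run splits into such words and a remainder of bounded length, so $\bar f_1\le(1-c)/h$.
\end{proof}

\begin{rem}
Exceptional periods do occur, and they can be rational when $A$ is singular. Take $\dot\xi=-\hat\xi$, the trigger $|\xi-\hat\xi|>\rho|\hat\xi|$, $\bar k=2$ and $h=\rho<\frac12$. Then $N(0)<0$ and $N(1)=0$, so $\bar f_\w=1/h=2\bar f_1$.
\end{rem}

\section{Numerical example}

The conditions of Theorem~\ref{thm:exact} can hold at ordinary parameter values, and here we verify them in closed form. Take the plant of \cite{tabuada,towards} with a gain used in \cite[Example~1]{chaos},
\[
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}0&-6\end{bmatrix}.
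\]
Let $h=\hP=0.05$ and $\bar k=6$, and use the relative-error trigger with any rational $\rho>0$. The eigenvalues of $A$ are $1$ and $2$, and those of $F$ are $-1$ and $-2$. Since $h$ is rational, ties are sparse by Lemma~\ref{lem:ties}.

With $u=\e^\tau-1$, we have $\int_0^\tau\e^{As}\mathrm ds=uI+\frac{u^2}2(A-I)$. In the basis $(1,0)\tran,(3,-4)\tran$,
\[
\Phi(\tau)=\begin{bmatrix}\phi_0&\phi_1\\\phi_2&\phi_0\end{bmatrix},\quad
\phi_0=(1+u)(1-\tfrac52u),\quad\phi_1=\tfrac u2(1+25u),\quad\phi_2=\tfrac u2(1+u).
\]
For $0<\tau\le0.3$ we have $u<0.35$, so all entries are positive. With $H_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
\[
\Phi\tran H_1\Phi-(\phi_0^2+\phi_1\phi_2)H_1=2\phi_0\diag(\phi_2,\phi_1)\succ0,
\]
which is \eqref{eq:dom}. Take $P=\diag(1,9)$ in this basis. The corresponding norm of $\Phi(\tau)$ is at most
\[
\phi_0+\max(3\phi_2,\phi_1/3)=\max\bigl(1-u^2,\ 1-\tfrac43u+\tfrac53u^2\bigr)<1,
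\]
so Assumptions~\ref{as:a} and~\ref{as:p} hold. On $(0,0.3]$, the determinant $(1+u)(1-4u+u^2)$ vanishes only at $\tau\approx0.237$, so Assumption~\ref{as:inv} holds as well. Semidefinite programs therefore recover $\bar f_1$ and $\bar b_1$ for this loop as $r\to0$. By Theorem~\ref{thm:barrier}, periodic schedules match both guarantees to any accuracy.

\section{Conclusions}

Under Assumptions~\ref{as:a}--\ref{as:inv}, the semidefinite relaxation of the MPETC bisimulation describes $n$ loops sharing a trigger. Its bounds on frequency and decay rate are sound, and they become tight under dominance and sparse ties. They cannot, however, separate PETC from time-triggered schedules: such a separation requires an argument that fails for the $n$-fold loop, as the exact model provides. We have no convergence rate in Theorem~\ref{thm:exact}, and for non-real poles we have not characterized the triggers for which the relaxation is asymptotically exact. Higher-order moment relaxations are not covered by Theorem~\ref{thm:barrier}, and it remains to determine which order is needed to certify a given advantage.

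\end{document}
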